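\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\txi}{\tilde\xi}
\newcommand{\one}{\mathbf 1}
\newcommand{\app}[2]{\section*{Appendix #1: #2}\setcounter{equation}{0}%
\renewcommand{\theequation}{#1-\arabic{equation}}}

\title{Sparse coding in a balanced memory network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cortical circuits hold items in working memory using neurons that fire irregularly and far below saturation. Roudi and Latham argued from mean field theory that an attractor network with balanced excitation and inhibition can do this, and that its capacity is proportional to $K$, the number of excitatory connections per neuron. They also concluded that the coding level, $a$, cannot be small, and that lowering it would not raise the capacity. Here we show that both restrictions can be lifted by scaling the synapses and the external input with $a$. We prove that a sufficiently dilute network then stores $\alpha K/(a\log(1/a))$ memories for every $\alpha$ below an explicit constant. This number can be of order $K^2/\log^6K$. Every memory can be recalled from a partial cue and held at any prescribed rate below saturation. The result covers both rate units and stochastic binary neurons, and for the latter the constant is sharp. If the synaptic gain is below a level that depends on neither $a$ nor $K$, the same network has a stable background state, and its foreground neurons fire irregularly. The proofs treat the full dynamics, with no mean field approximation and no assumption of asynchrony.
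\end{abstract}

When an animal has to remember a stimulus for a few seconds, a small group of cortical neurons keeps firing after the stimulus is gone \cite{Fuster,Miyashita}. The standard explanation is that Hebbian learning has turned the group into an attractor \cite{Hopfield}. The persistent firing is slow and irregular \cite{Compte}, and the standard explanation for that is a cancellation between large excitatory and inhibitory currents \cite{vVS98}.

Roudi and Latham \cite{RL}, building on \cite{LN}, put the two explanations together. Their network obeys Dale's law, is sparsely connected, and has a background state in which no memory is active. Using mean field theory and simulations, they found that it stores a number of memories proportional to $K$, the number of excitatory inputs per neuron. The constant was about $0.01$, and they judged values much above $0.1$ to be unlikely. They also found that slow, irregular retrieval requires a sufficiently large coding level $a$, the fraction of neurons that take part in a memory.

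This leaves two questions. The first is whether a balanced network can profit from sparse coding. Without balance, mean field theory gives a capacity of order $K/(a\log(1/a))$ \cite{TF}, even with clipped synapses \cite{FB}, and this is the order obtained with optimal weights \cite{Gardner}. In those models, however, the threshold is tuned by hand, inhibition is absent or instantaneous, and the recalled neurons are saturated. It was argued in \cite{RL} that the advantage is lost once background synapses and background firing are included.

The second question is whether a sparse memory can be held at a low rate in such a network. In fully connected models, strong uniform inhibition can keep just a fluctuating part of a memory active \cite{AT,RS,GRS}, and we will rely on that idea. But the balanced models with small coding level \cite{vVS05,Renart} have high foreground rates, as discussed in \cite{RL}.

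Related work has studied cell assemblies with matched inhibition \cite{Aviel}, storage in inhibitory synapses \cite{Mongillo}, optimized weights \cite{RAS,CL} and chaotic retrieval \cite{PAB}, by simulation or by the methods of statistical physics. Rigorous results are available for Hopfield networks, including diluted ones \cite{Newman,KP,LV}, and for fully connected rate networks whose patterns have prescribed overlaps \cite{Betteti}. Much larger capacities are possible with many-body interactions or a hidden layer \cite{LV26,KKL}. We know of no proof of an extensive capacity for a balanced network with unsaturated retrieval states.

Here we answer both questions in the affirmative. We keep the architecture and the learning rule of \cite{RL}, but scale the synapses with the number of \emph{active} inputs, which is of order $aK$, and let the mean excitatory rate be proportional to $a$. Instead of solving for fixed points, we follow the strategy of \cite{Newman,KP} and bound the synaptic input in all states at once. These bounds identify regions that the activity cannot leave, however chaotic it may be inside them.

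\section{Model}

The network has $N$ excitatory neurons ($E$) and $N_I\le N$ inhibitory neurons ($I$), with $N/N_I$ bounded. The activity of neuron $i$, in units of its maximum, is $s_i\in[0,1]$. If $i$ belongs to population $Q$, its input is
\begin{equation}
h_i=\sum_jW_{ij}s_j+g\,h^{ex}_Q ,
\end{equation}
where $g$ is a large factor specified below. We write $f_i=F_Q(h_i)$, where $F_Q$ is the gain function.

We consider two kinds of dynamics. In the \emph{rate model}, which is the one analyzed in \cite{RL},
\begin{equation}
\tau_Q\,\frac{ds_i}{dt}=f_i-s_i .
\end{equation}
In the \emph{stochastic model}, which is of the type used in \cite{vVS98}, $s_i$ is 0 or 1. Each neuron is updated at the times of its own Poisson process of rate $1/\tau_Q$, and an update sets $s_i=1$ with probability $f_i$ and $s_i=0$ otherwise. A transition from 0 to 1 is called a spike. We take $\tau_E=1$ and $1/N\le\tau_I\le1$.

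The gain functions are nondecreasing, with limits 0 and 1, and in the rate model they are Lipschitz. The only other property we need is that
\begin{equation}
\lim_{v\to\infty}\frac{\log F_E(-v)}{v^2}=-\frac1{2\sigma_0^2}
\label{tail}
\end{equation}
for some $\sigma_0\ge0$. A threshold neuron with Gaussian noise of variance $\sigma_0^2$ has this property. The case $\sigma_0=0$ means that the limit is $-\infty$. It includes gain functions with a hard threshold and, in the stochastic model, noiseless threshold neurons.

\subsection{Connectivity}

There are $p$ memories. Each excitatory neuron $i$ takes part in a uniformly random set $A_i$ of $n=ap$ of them, independently of the other neurons. We put $\xi^\mu_i=1$ if $\mu\in A_i$ and $\xi_i^\mu=0$ otherwise. The set $P_\mu=\{i:\xi_i^\mu=1\}$ is the \emph{foreground} of memory $\mu$, and the other excitatory neurons are its \emph{background}. (Patterns with fully independent entries can be reduced to this case; see Appendix I.) The Hebbian sum, normalized to have unit variance, is
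\begin{equation}
z_{ij}=\frac1\rho\sum_{\mu=1}^p\xi_i^\mu(\xi_j^\mu-a),\qquad
\rho=\frac{a(1-a)p}{\sqrt{p-1}} .
\end{equation}

For $i\ne j$, let the $c_{ij}$ be independent, equal to 1 with probability $c$ and to 0 otherwise. There are no self-connections. Put $K=cN$ and $K_I=cN_I$. The weights are
\begin{equation}
W^{EE}_{ij}=c_{ij}\,w\,\phi(z_{ij}),\qquad
W^{IE}_{ij}=c_{ij}\,w\,J_{IE},\qquad
W^{QI}_{ij}=-c_{ij}\,\frac{gJ_{QI}}{K_I},
\end{equation}
where $J_{IE}$, $J_{EI}$ and $J_{II}$ are positive constants and
\begin{equation}
w=\frac{J}{\sqrt{aK}},\qquad g=J\sqrt{aK}.
\label{scale}
\end{equation}
We call the constant $J>0$ the synaptic gain.

The function $\phi$ is nonnegative, so Dale's law holds. We assume that it is nondecreasing, not constant, and grows at most linearly. The choice $\phi(z)=[z_0+z]^+$ is the clipped rule of \cite{RL}, with $z_0$ setting the background weight. A step function gives binary synapses. With $G$ a standard Gaussian variable, define
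\[
\phi_0=\E\,\phi(G),\qquad \phi_1=\E\,G\phi(G)>0,\qquad \phi_2=\E\,\phi(G)^2 .
\]
We impose the usual determinant condition for balance, $J_{EI}J_{IE}>J_{II}\phi_0$.

\subsection{The sparse limit}

Let
\[
L=\log(1/a),\qquad k=aN,\qquad \eps=L^{-2/3},\qquad T_{\max}=e^{\sqrt N}.
\]
We consider any sequence of networks for which
\begin{equation}
a\to0,\qquad aK\ge L^5,\qquad c\le a^4,\qquad \frac{p\,aL}{K}\to\alpha\in(0,\infty).
\label{regime}
\end{equation}
The functions $F_Q$ and $\phi$ and the constants $J$ and $J_{QR}$ stay fixed. Because the sequence is arbitrary, our results also apply when $a$ and $c$ are small constants and $K\to\infty$, with errors that vanish with $a$. In that case the weights are of order $K^{-1/2}$, each memory contributes order $K^{-1}$ to them, and the external input is of order $K^{1/2}$. This is exactly the scaling of \cite{RL}.

All four theorems below are to be read in the same way. With probability tending to 1 over the patterns and connections, the conclusion holds for every memory and every allowed initial state. It holds surely in the rate model, and with probability at least $1-e^{-\sqrt N}$ over the updates in the stochastic model.

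\section{Network states}

\subsection{Balance}

We measure the population activities by
\[
x=\frac1k\sum_{i\in E}s_i,\qquad y=\frac1{N_I}\sum_{i\in I}s_i .
\]
The mean excitatory rate is thus $ax$. We parametrize the external input by two constants $m,m_I\in(0,1)$, setting
\[
h_E^{ex}=J_{EI}m_I-\bar\phi m,\qquad h_I^{ex}=J_{II}m_I-J_{IE}m,\qquad \bar\phi=\E\,\phi(z_{12}).
\]
Both inputs are excitatory if $J_{IE}m<J_{II}m_I$. The mean inputs to the two populations are then
\begin{equation}
\begin{aligned}
u_E&=g\,[\bar\phi\,(x-m)-J_{EI}(y-m_I)],\\
u_I&=g\,[J_{IE}(x-m)-J_{II}(y-m_I)] .
\end{aligned}
\label{means}
\end{equation}
Eliminating $y$ gives
\begin{equation}
u_E=U+\frac{J_{EI}}{J_{II}}\,u_I,\qquad U=-gD(x-m),\qquad D=\frac{J_{EI}J_{IE}}{J_{II}}-\bar\phi ,
\label{U}
\end{equation}
and $D$ has a positive limit. Since $g$ is large, balance forces $x\approx m$. It fixes the total amount of excitatory activity, but not where that activity sits. Spread over the whole population, it gives a background state with rate $am$. Concentrated on one foreground, it gives a retrieval state with rate $m$.

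We say that a state is \emph{$\delta$-admissible} if
\begin{equation}
m+1/L\le x\le m+\delta\qquad\text{and}\qquad |u_I|\le L^{1/4}.
\end{equation}
In words, the excitatory activity is slightly above its balanced value, and the inhibitory activity has adjusted to it.

\subsection{Retrieval states}

Given a memory $\mu$, write $x=x_F+x_B$ for the contributions of its foreground and its background. An informal argument tells us what to expect when $x_F\approx m$. Each neuron has about $maK$ active excitatory inputs. Random connectivity then produces noise of variance $\sigma^2$, and Hebbian learning gives the foreground an extra input $b\sqrt L$, where
\begin{equation}
\sigma^2=mJ^2\phi_2,\qquad b=\frac{mJ\phi_1}{\sqrt\alpha}.
\end{equation}
Balance holds the foreground near threshold, so the background lies $b\sqrt L$ below it. A background neuron is therefore active with probability roughly $a^{b^2/[2(\sigma_0^2+\sigma^2)]}$. There are about $1/a$ background neurons per foreground neuron, so the exponent must exceed 1. This is the condition $\alpha<\alpha_c$, where
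\begin{equation}
\alpha_c=\frac{m^2J^2\phi_1^2}{2(\sigma_0^2+\sigma^2)} .
\label{alphac}
\end{equation}

This argument treats the activity as independent of the connectivity, which is false once the network has been running. Our main result, proved in Appendix V, is that its conclusion is nevertheless correct.

\begin{theorem}\label{retrieval}
Let $\alpha<\alpha_c$. There are constants $\delta,\tau_*,C>0$ with the following property. If $\tau_I\le\tau_*$, and the initial state is $\delta$-admissible with $x_B\le\delta$, then for all $t\in[L,T_{\max}]$,
\[
|x_F-m|\le10\eps,\qquad x_B\le9\eps,\qquad |u_E|+|u_I|\le C\sqrt L .
\]
\end{theorem}

The last bound expresses balance: the excitatory and inhibitory currents are each of order $\sqrt{aK}$, while their sum is bounded independently of $K$. Note also that the cue need not contain the whole memory. Any subset containing slightly more than a fraction $m$ of the foreground will do, and it may include a small proportion of wrong neurons. In the rate model $T_{\max}$ can be replaced by $\infty$.

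\subsection{Low rates and irregular firing}

A low mean rate could, in principle, be produced by a few saturated neurons and many silent ones. For small $J$ this does not happen (Appendix V).

\begin{theorem}\label{irregular}
In the setting of Theorem \ref{retrieval}, let $F_E$ be Lipschitz. There is a constant $C_0$, independent of $J$ and $\alpha$, such that for every fixed $\Theta>0$ and all $t\in[L,T_{\max}-\Theta]$,
\begin{equation}
\frac1{|P_\mu|}\sum_{i\in P_\mu}\ \sup_{0\le\theta\le\Theta}
\left|\int_t^{t+\theta}f_i\,dt'-m\theta\right|\le C_0J\Theta+o(1).
\label{comp}
\end{equation}
In the rate model, the foreground average of $|s_i-m|$ is at most $C_0J+o(1)$ for $t\ge2L$.
\end{theorem}

In the stochastic model, Eq.~(\ref{comp}) determines the spike statistics. Pick a foreground neuron at random. Its updates to 1 and its updates to 0 are counting processes with no common jumps, and their compensators are $\int f_i$ and $\int(1-f_i)$. By the time change theorem \cite{BN}, they are independent unit Poisson processes evaluated at these compensators. If we take the limit (\ref{regime}) and then let $J\to0$, they therefore converge on every finite window to independent Poisson processes of rates $m$ and $1-m$. An interspike interval of the limiting process is the sum of two independent exponential variables with these rates, so its coefficient of variation is
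\begin{equation}
\mathrm{CV}=\sqrt{m^2+(1-m)^2}.
\end{equation}
This is $0.91$ at $m=0.1$, and it tends to the Poisson value as $m$ decreases.

\subsection{The background state}

Memories should not switch on by themselves. To state this, let $\txi_i=(\xi_i^\mu-a)_{\mu\le p}$, and collect the overlaps with all the memories in the vector
\[
q(s)=\frac1k\sum_{i\in E}s_i\,\txi_i\in\mathbb R^p .
\]
During retrieval one component of $q$ is close to $m$. If the activity is uniform, or is placed at random, the Euclidean norm $\|q\|$ is $o(1)$. The next result is proved in Appendix VI.

\begin{theorem}\label{background}
Let $\sigma_0>0$ and $\gamma\in(0,1)$, and let $\delta>0$ be sufficiently small. Suppose that $J\le\delta^2$, $\alpha\ge\alpha_c/2$ and $\tau_I\le a^\gamma$. If the initial state is $\delta$-admissible with $\|q\|\le\delta$, then at every time $t\le T_{\max}$ we have $\|q\|\le2\delta$, and all but $\delta k$ excitatory neurons have $f_i\le a^{1-\gamma/2}$. For $t\in[L,T_{\max}]$ we also have $x=m+o(1)$ and $|u_E|+|u_I|=O(\sqrt L)$.
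\end{theorem}

The lower bound on $\alpha$ appears because $z_{ij}$ has unit variance, so that at fixed $J$, having fewer memories means having stronger ones. It plays the role of the upper bound on memory strength in \cite{RL}.

\subsection{Storage capacity}

It remains to show that retrieval fails at higher loads. Define
\[
\alpha_c^+=\frac{m^2J^2\phi_1^2}{2(\sigma_0^2+m\sigma^2)} .
\]

\begin{theorem}\label{converse}
Let $\alpha>\alpha_c$ in the stochastic model, or $\alpha>\alpha_c^+$ in the rate model. There is a $\delta>0$ such that, whatever the initial state, the inequalities $|x_F-m|\le\delta$ and $x_B\le\delta$ do not both hold throughout $0\le t\le1$.
\end{theorem}

The proof is in Appendix V. By Theorems \ref{retrieval} and \ref{converse}, the capacity of the stochastic model is
\begin{equation}
p_{\max}=(\alpha_c+o(1))\,\frac{K}{a\log(1/a)} .
\label{capacity}
\end{equation}
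Below this load every memory is held for a time $e^{\sqrt N}$. Above it, none is held accurately for even one time constant. In the rate model the coefficient lies between $\alpha_c$ and $\alpha_c^+$, whose ratio is $1+O(J^2)$ when $\sigma_0>0$.

The hypotheses of the theorems are compatible. Take a Lipschitz gain function with $\sigma_0>0$, a small constant $J$, and $\tau_I\le a^\gamma$. For every $\alpha\in[\alpha_c/2,\alpha_c)$, one and the same network then has a stable background and $p$ balanced, low rate, irregular retrieval states. At $a=K^{-1/2}$ the number of these states is of order $K^{3/2}/\log K$, and at $aK=L^5$ it is of order $K^2/\log^6K$.

\section{Discussion}

We asked whether a balanced network can profit from sparse coding, and whether it can do so at low rates. It can do both. In particular, the ratio $p_{\max}/K$ is unbounded within the class of rate networks introduced in \cite{RL}.

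\subsection{Why the coding level can be small}

The foreground rate of a balanced network can be at most the mean excitatory rate divided by $a$. If the mean rate is held fixed while $a$ decreases, as in \cite{RL}, this constraint stops binding, and the foreground runs toward saturation. The background also keeps supplying a fixed amount of noise, which limits the capacity. Our theorems do not contradict either observation. They show that the relevant quantity is the ratio of the mean rate to $a$.

It was noted in \cite{RL} that the sparse coding advantage would return if both the background weights and the background firing were zero. Neither has to be. In our network the background weights are strong, the inhibitory rate is $m_I$, and the spontaneous excitatory rate is $am$. For example, a foreground rate of 20 Hz at $a=0.01$ corresponds to a spontaneous rate of 0.2 Hz.

Balance also removes a tuning problem. Unbalanced sparse networks reach their asymptotic capacity only if the threshold is placed just below the foreground input \cite{TF,FB}. Here feedback inhibition puts it there.

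\subsection{What we have not shown}

The limit in Eq.~(\ref{regime}) is approached logarithmically, so Eq.~(\ref{capacity}) should not be read as a numerical prediction at, say, $a=0.1$. The condition $c\le a^4$ requires large networks, and we have not tried to optimize it. Theorem \ref{converse} rules out accurate retrieval, but not states with a weak overlap, and for the rate model it leaves a gap in the constant.

Theorems \ref{retrieval} and \ref{converse} hold for every $J$. Background stability and irregularity, on the other hand, are established only for small $J$, where most of the randomness in the firing comes from the noise included in $F_E$. Background stability also uses inhibition that is faster than excitation by a small power of $a$. During retrieval the background is almost silenced, which is a stronger suppression than is usually seen in cortex. Finally, Eq.~(\ref{tail}) excludes gain functions with exponential tails, and we have not treated conductance-based neurons like those simulated in \cite{RL}.

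\app{I}{Overlaps}

Throughout the appendices, $C$ denotes constants that depend only on the fixed parameters, and $a$ is sufficiently small. Error terms are uniform over memories, sets and states. The estimates of Appendices I--III hold with probability tending to 1, and we assume them afterwards. For a set $S$ of neurons, let $|S|_*=\max(|S|,\eps k)$. Equation (\ref{regime}) implies that
\begin{equation}
p\le Ca^3N=o(\eps k),\qquad k\ge N^{3/4},\qquad \rho\sim a\sqrt p\ge L^2/C .
\label{sizes}
\end{equation}
By Chernoff's bound, $|P_\mu|=(1+o(1))k$ for all $\mu$.

We use two elementary facts repeatedly. First, a vector $s\in[0,1]^N$ is a convex combination of indicators of subsets of its support, each of size at most $\lceil\sum_is_i\rceil$. Bounds on linear functions of sets therefore extend to graded states. Second, a bound on $|\sum_{i\in S'}v_i|$ for all $S'\subset S$ gives twice that bound on $\sum_{i\in S}|v_i|$.

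\begin{lemma}\label{overlap}
For all $S\subset E$, all $\mu$ and all $s\in[0,1]^N$, with $x=\sum_is_i/k$:

(a) $\|q(\one_S)\|\le8|S|_*/k$.

(b) If $s$ is supported in $P_\mu$, then $\|q(s)-x\,\mathbf e_\mu\|\le C/L$, where $\mathbf e_\mu$ is the $\mu$th unit vector.

(c) $\|q(s)\|\le2x/L+8L\max_is_i$.
\end{lemma}

\begin{proof}
A convex function of a sum sampled without replacement has expectation at most that obtained with replacement \cite[Theorem 4]{Hoeffding}. Hence, for $\omega\in\mathbb R^p$ and $Y_i=\langle\omega,\txi_i\rangle$,
\begin{equation}
\E e^{\lambda Y_i}\le\exp\Big(a\sum_\mu(e^{\lambda\omega_\mu}-1-\lambda\omega_\mu)\Big).
\label{mgf}
\end{equation}
For $\|\omega\|\le1$ and $\lambda\ge0$, the right hand side is at most $\exp(a(e^\lambda-1-\lambda))$. In particular, $\E e^{LY_i}\le e$ and $\E e^{Y_i}\le1+a$. Let $\omega$ range over a $1/2$-net of the unit sphere with at most $5^p$ points. The norm of any vector is at most twice its largest inner product with these points.

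(a) The probability that $\sum_{i\in S}Y_i>4|S|_*$ is at most $e^{-3L|S|_*}$. There are at most $e^{2L|S|_*}$ sets of size $|S|$. The total failure probability is thus at most $(N+1)5^pe^{-L\eps k}\to0$.

(b) Condition on $P_\mu$. For $i\in P_\mu$, the sets $A_i\setminus\{\mu\}$ are independent and uniform, with density $(n-1)/(p-1)\le a$. The conditional mean of $\txi_i$ is within $O(a)$ of $\mathbf e_\mu$, and the bound $\E e^{LY_i}\le e$ holds after centering at that mean. For $S\subset P_\mu$, the centered sum therefore exceeds $6k/L$ with probability at most $e^{-4k}$. There are at most $p\,5^p4^k$ choices of $(\mu,\omega,S)$.

(c) For all real $v$ we have $e^{[v-1/L]^+}-1\le3L(e^v-1-v)$. Since $\E Y_i=0$, this gives $\E e^{[Y_i-1/L]^+}\le e^{3La}$. Except with probability $5^pe^{-kL}$, then, $\sum_i[Y_i-1/L]^+\le4kL$ at every point of the net. It follows that $\sum_is_iY_i\le kx/L+4kL\max_is_i$.
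\end{proof}

If the patterns are instead given with independent entries, each neuron can drop or add randomly chosen memories until it has exactly $n$. The resulting patterns have the distribution we assumed. An entry changes with probability at most $\sqrt n/p=a/\sqrt n$, independently across neurons. By Chernoff's bound, every memory changes in at most $2k/\sqrt n=o(\eps k)$ places, which is negligible on the scale of the errors in Theorem \ref{retrieval}.

\app{II}{Nonlinear synapses}

Sompolinsky \cite{Somp} analyzed nonlinear learning rules by splitting them into a linear part and a remainder that acts as noise. We need a bound on the remainder that holds in every state.

The variable $z_{12}=\langle\txi_1,\txi_2\rangle/\rho$ is a standardized hypergeometric variable. Since $\rho\to\infty$, it converges in law to $G$. Applying Eq.~(\ref{mgf}) with $\omega=\xi_1/\rho$ shows that $\E e^{\lambda z_{12}}$ is bounded for each fixed real $\lambda$. Let
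\[
\psi^\pm=\phi^2e^{\pm\phi/L}.
\]
Because $\phi$ is continuous almost everywhere and grows at most linearly,
\[
\bar\phi\to\phi_0,\qquad \E\,z_{12}\phi(z_{12})\to\phi_1,\qquad \E\,\psi^\pm(z_{12})\to\phi_2 ,
\]
and $\phi(z_{12})$ and $\psi^\pm(z_{12})$ have bounded second moments. For $\psi\in\{\phi,\psi^+,\psi^-\}$, put $\psi_{ij}=\psi(z_{ij})$ for $i\ne j$ and $\psi_{ii}=0$. Define $\Gamma_{ij}$ by
\[
\psi_{ij}=\bar\psi+\hat\psi\,z_{ij}+\Gamma_{ij},\qquad
\bar\psi=\E\,\psi(z_{12}),\qquad \hat\psi=\E\,z_{12}\psi(z_{12}).
\]

\begin{lemma}\label{cut}
For each of these three functions and all $S,T\subset E$,
\[
\Big|\sum_{i\in S,\,j\in T}\Gamma_{ij}\Big|\le \frac{k^2}{\rho L}.
\]
\end{lemma}

\begin{proof}
For $i\ne j$ we have $\Gamma_{ij}=\Gamma(A_i,A_j)$, where $\Gamma$ is a symmetric kernel on the $n$-subsets of $\{1,\dots,p\}$. Give these subsets the uniform probability measure. Under permutations of the memories, the functions on them split into inequivalent irreducible subspaces $V_0,\dots,V_n$, with $\dim V_l=\binom pl-\binom p{l-1}$ \cite{Diaconis}. The kernel $\psi(z)$ commutes with permutations, so it acts on $V_l$ as a scalar $\lambda_l$, and
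\[
\sum_l\lambda_l^2\dim V_l=\E\,\psi(z_{12})^2\le C .
\]
The kernels $1$ and $z$ are multiples of the projections onto $V_0$ and $V_1$, so $\Gamma$ is the part with $l\ge2$. For $2\le l\le p/3$ we have $\dim V_l\ge\binom p2/2$. Consequently, $\Gamma$ has operator norm at most $C/p$.

To pass from the kernel to the matrix we use symmetrization, in the spirit of \cite{RV}. For any class of functions $H$ and at most $N$ independent samples, the symmetrization and contraction inequalities \cite{LT} give
\begin{equation}
\E\sup_H\sum_i|H(A_i)|\le N\sup_H\E|H|+4\,\E\sup_H\Big|\sum_i\pi_iH(A_i)\Big| ,
\label{sym}
\end{equation}
where the $\pi_i$ are independent random signs.

Split the neurons at random into two classes. By Jensen's inequality, at the cost of a factor of 4 we may restrict $i$ to the first class and $j$ to the second. Condition on the second class, and apply Eq.~(\ref{sym}) to the functions $H_T=\sum_{j\in T}\Gamma(\cdot,A_j)$. The last supremum is at most $\sum_j|\sum_i\pi_i\Gamma(A_i,A_j)|$, whose full expectation is at most $CN^{3/2}$. For the other term,
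\[
\sup_T\E|H_T|\le\sup_{\|\chi\|_2\le1}\sum_j|(\Gamma\chi)(A_j)| .
\]
By a second application of Eq.~(\ref{sym}), this has expectation at most
\[
CN/p+4\,\E\Big\|\sum_j\pi_j\Gamma(\cdot,A_j)\Big\|_2\le C(N/p+\sqrt N).
\]
Finally, $z_{ii}=\sqrt{p-1}$, so the diagonal contributes at most $CN\sqrt p$. Altogether, the maximum over $S$ and $T$ has expectation at most $C(N^2/p+N^{3/2})$. By Eq.~(\ref{sizes}) this is at most $Ck^2/(\rho L^2)$, and Markov's inequality completes the proof.
\end{proof}

Lemma \ref{overlap}(a) gives $|\sum_{S\times T}z_{ij}|\le64|S|_*|T|_*/\rho$. Combining this with Lemma \ref{cut}, we find that for all $S$ and $T$,
\begin{equation}
\sum_{i\in S,\,j\in T}\psi^\pm_{ij}=\phi_2|S||T|+o(|S|_*|T|_*).
\label{var}
\end{equation}

\app{III}{Quenched noise}

Let $Z_{ij}=w(c_{ij}-c)\phi_{ij}$ be the part of $W^{EE}$ that is due to random dilution. For $S\subset E$, with $j=|S\setminus P_\mu|$, define
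\[
\mathcal H_\mu(S)=2k+j\log(eN/j),
\]
the last term being zero if $j=0$. Note that $\mathcal H_\mu(S)\le4L|S|_*$ in general, while $\mathcal H_\mu(S)=2k$ for subsets of the foreground. The missing factor of $L$ is what allows a bound over all states to give a sharp constant.

\begin{lemma}\label{noise}
(a) For all $\mu$ and all $S,T\subset E$,
\[
|\one_S^{\sf T}Z\one_T|\le(1+o(1))\,J\sqrt{2\phi_2|S|_*|T|_*\,[\mathcal H_\mu(S)+\mathcal H_\mu(T)]/k}\,.
\]

(b) Fix $v,x_0>0$. For all $\mu$, all $s\in[0,1]^N$ supported in $P_\mu$ with $\sum_is_i\le x_0k$, and either sign,
\[
\#\{i:\pm(Zs)_i>v\sqrt L\}\le\max\big(\eps k,\ Na^{v^2/(2J^2\phi_2x_0)-o(1)}\big).
\]

(c) Fix an integer $n_0\ge1$ and $V,v>0$ with $v^2<2V$. For all $\mu$, and all $s$ supported in $P_\mu$ with entries in $\{0,1/n_0,\dots,1\}$ and $J^2\phi_2\|s\|^2/k\ge V$,
\[
\#\{i:(Zs)_i>v\sqrt L\}\ge Na^{v^2/(2V)+o(1)} .
\]
\end{lemma}

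\begin{proof}
Condition on the patterns. The second derivative of $\log\E e^{\lambda(c_{ij}-c)}$ lies between $c(1-c)e^{-|\lambda|}$ and $c(1-c)e^{|\lambda|}$. Also, $w^2c=J^2/k$. So, whenever $|\lambda|w\le1/L$,
\begin{equation}
(1-c)\,\frac{\lambda^2J^2}{2k}\,\psi^-_{ij}\le\log\E e^{\lambda Z_{ij}}\le\frac{\lambda^2J^2}{2k}\,\psi^+_{ij}.
\label{cgf}
\end{equation}
Since $w\le JL^{-5/2}$, this covers all $\lambda=O(L)$.

(a) Let $\mathcal H=\mathcal H_\mu(S)+\mathcal H_\mu(T)$. By Eqs.~(\ref{var}) and (\ref{cgf}), the cumulant generating function of $\one_S^{\sf T}Z\one_T$ is at most $\lambda^2\Sigma/2$, where $\Sigma=(1+o(1))J^2\phi_2|S|_*|T|_*/k$. The choice $\lambda=\pm\sqrt{2\mathcal H/\Sigma}=O(\sqrt{L/\eps})$ is allowed. It shows that the sum exceeds $\sqrt{2\Sigma\mathcal H}$ in absolute value with probability at most $2e^{-\mathcal H}$. Now
\[
\sum_Se^{-\mathcal H_\mu(S)}\le(N+1)2^{|P_\mu|}e^{-2k}\le e^{-k},
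\]
so the total failure probability is at most $2pe^{-2k}$.

(b) Let $S$ be the set in question, and suppose that $|S|\ge\eps k$. Part (a) and convexity give
\[
v^2L\le(2+o(1))J^2\phi_2x_0\,[\log(N/|S|)+1+4/\eps].
\]
The claim follows because $1/\eps=o(L)$.

(c) Fix $\mu$ and $s$. For any $T\subset P_\mu$, Eq.~(\ref{var}) implies that $\sum_{j\in T}\psi^\pm_{ij}=\phi_2|T|+o(k)$ for all but $O(\eps k)$ rows $i$. Applying this to the $n_0$ level sets of $s$, we see that at least $N/2$ rows satisfy $\sum_js_j^2\psi_{ij}^\pm=\phi_2\|s\|^2+o(k)$. For these rows and every fixed $\lambda$, Eq.~(\ref{cgf}) gives
\[
L^{-1}\log\E e^{\lambda\sqrt L(Zs)_i}=\frac{\lambda^2J^2\phi_2\|s\|^2}{2k}+o(1).
\]
The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} implies that if $L^{-1}\log\E e^{\lambda LX}\to\lambda^2V'/2$ for all $\lambda$, then $L^{-1}\log\Pr(X>v)\to-v^2/(2V')$. Every sequence of choices of $(\mu,s,i)$ has a subsequence to which this applies, with some $V'\ge V$. Hence each of these rows exceeds $v\sqrt L$ with probability at least $a^{v^2/(2V)+o(1)}$, uniformly.

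The rows are independent, and the expected count exceeds $k$ by a positive power of $1/a$. By Chernoff's bound, the count is at least half its mean except with probability $e^{-kL}$. There are at most $p(n_0+1)^{2k}$ pairs $(\mu,s)$.
\end{proof}

We can now write down the inputs. For $i\in E$,
\begin{equation}
h_i=u_E+\beta\langle\txi_i,q(s)\rangle+(Zs)_i+r_i,\qquad
\beta=\frac{g\hat\phi}{\rho}=\Big(\frac bm+o(1)\Big)\sqrt L .
\label{input}
\end{equation}
Here $Z$ and $q$ act on the excitatory part of the state, and $r_i$ is the sum of $cw\sum_j\Gamma_{ij}s_j$ and the dilution noise in the inhibitory input. We claim that in every state with $x\le2$,
\begin{equation}
\sum_{i\in S}|r_i|\le CJ\sqrt{k|S|_*}\quad(S\subset E),\qquad\quad
\sum_{i\in I}|h_i-u_I|\le CN ,
\label{rest}
\end{equation}
where the first constant is independent of $J$ and $\alpha$.

To see this, apply Bernstein's inequality and a union bound over at most $4^N$ pairs of sets. In each of the three unstructured blocks of the connectivity, we obtain
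\[
\Big|\sum_{S\times T}(c_{ij}-c)\Big|\le C\big(\sqrt{c|S||T|N}+N\big)
\]
for all $S$ and $T$. For inhibitory inputs we multiply by a weight of at most $Cg/K$, which gives $CJ(\sqrt{k|S|}+k/\sqrt{aK})$. For excitatory inputs to inhibitory neurons we multiply by $wJ_{IE}$ and take $|T|\le2k+1$, which gives $CN$. Finally, Lemma \ref{cut} bounds the total contribution of $\Gamma$ by $2gk/(\rho L)=O(k/\sqrt L)=o(k\sqrt\eps)$. This proves Eq.~(\ref{rest}).

\app{IV}{Population dynamics}

Let $R$, $R_F$ and $R_B$ be $k^{-1}\sum_if_i$ over all excitatory, foreground and background neurons, respectively. Let $R_I$ be the mean of $f_i$ over the inhibitory neurons. Any function $X$ of the state satisfies
\[
X(t)=X(0)+\int_0^t(\text{drift of }X)\,dt'+M_X(t),
\]
where $M_X$ is a martingale, which is zero in the rate model. The drifts of $x$, $x_F$, $x_B$ and $y$ are $R-x$, $R_F-x_F$, $R_B-x_B$ and $(R_I-y)/\tau_I$.

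\begin{lemma}\label{mart}
With probability at least $1-e^{-\sqrt N}$, for all $0\le t'\le t\le T_{\max}$,
\[
|M_X(t)-M_X(t')|\le\eta\,(t-t')/\tau+\eta' ,
\]
where $\tau$ is the time constant of the population concerned. For $X\in\{x,x_F,x_B,y\}$ we may take $\eta=1/L$ and $\eta'=1/(gL)$. For $X=\|q\|^2$, stopped when $\|q\|>1$, we may take $\eta$ and $\eta'$ to be any positive constants.
\end{lemma}

\begin{proof}
Flipping one neuron changes $X$ by at most $\iota$, where $\iota=1/k$ in the first case and $\iota=3\sqrt n/k$ in the second. In both cases the absolute changes, summed over neurons, total at most $C/a$. For $\|q\|^2$ this follows from Lemma \ref{overlap}(a). The predictable quadratic variation therefore grows at rate at most $C\iota/(a\tau)$.

Put $\lambda=\eta a/(C\iota)$. Since $e^v-1-v\le v^2$ for $|v|\le1$, the processes $\exp[\lambda(\pm M_X(t)-\eta t/\tau)]$ are supermartingales. Starting from any stopping time, $\pm M_X-\eta t/\tau$ thus ever rises by $\eta'/2$ with probability at most $e^{-\lambda\eta'/2}$. Because $ak\ge\sqrt{NK}$, the product $\lambda\eta'$ is at least $\sqrt{N/a}/(CL^2)$ in the first case and $\sqrt{NL}/C$ in the second. Both grow faster than $\sqrt N$.

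Between updates $M_X$ is linear in time, and $\iota\le\eta'/2$, so it is enough to start at time 0 or at an update. Except with probability $e^{-T_{\max}}$, there are at most $4N^2T_{\max}$ updates. A union bound finishes the proof.
\end{proof}

From now on we work on this event. We will use the following \emph{comparison principle}. If the drift of $X$ is at most $-\lambda-\eta/\tau$ whenever $X\ge X_0$, with $\lambda\ge0$, then
\begin{equation}
X(t)\le\max\{X_0,\ X(0)-\lambda t\}+2\eta' .
\label{compare}
\end{equation}
To prove it, integrate from the last time at which $X<X_0$, or from 0 if there is no such time, and allow $\eta'$ for the jump across $X_0$. The same argument applies to linear combinations of the variables in Lemma \ref{mart}, with the errors added. If the drift condition holds before a stopping time, the conclusion holds up to and including that time.

\begin{lemma}\label{inh}
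There is a constant $c_0>0$ such that the following holds for all small $\delta$. If $|u_I(0)|\le L^{1/4}$, then $|u_I|\le L^{1/4}+1$ up to and including the first time at which either $|x-m|\le2\delta$ or $\tau_I(R+x)\le c_0$ fails.
\end{lemma}

\begin{proof}
As long as $|u_I|\le2L^{1/4}$, Eq.~(\ref{means}) gives $m_I/2\le y\le(1+m_I)/2$. By Eq.~(\ref{rest}) and Markov's inequality, $R_I=1-o(1)$ when $u_I\ge L^{1/4}$, and $R_I=o(1)$ when $u_I\le-L^{1/4}$. The drift of $u_I/g$ is
\[
J_{IE}(R-x)-J_{II}(R_I-y)/\tau_I .
\]
If $c_0$ is small, then in both cases this points toward zero and has size at least $1/(C\tau_I)$. Equation (\ref{compare}), applied to $\pm u_I/g$, gives $|u_I|\le L^{1/4}+O(1/L)$.
\end{proof}

\app{V}{Retrieval and its breakdown}

Fix $\mu$, and split the excitatory state into its foreground and background parts, $s_F+s_B$. Equation (\ref{input}) becomes
\begin{equation}
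\begin{aligned}
h_i&=u_E+\beta x_F\xi_i^\mu+(Zs_F)_i+e_i,\\
e_i&=\beta\langle\txi_i,q(s)-x_F\mathbf e_\mu\rangle-a\beta x_F+(Zs_B)_i+r_i .
\end{aligned}
\label{split}
\end{equation}

\begin{lemma}\label{inputs}
Fix $\zeta>0$, and let $\delta>0$ be sufficiently small. Consider any state with $|x-m|\le2\delta$ and $x_B\le2\delta$, and let $d=\max(x_B,8\eps)$.

(a) All but $dk/8$ excitatory neurons have $|e_i|\le\zeta\sqrt L/8$.

(b) All but $\delta k$ foreground neurons have $|h_i-u_E-b\sqrt L|\le\zeta\sqrt L/3$.

(c) If $x_B\le9\eps$, then $\sum_{i\in P_\mu}|h_i-u_E-\beta x_F|\le(CJ+o(1))k$, with $C$ independent of $J$ and $\alpha$.
\end{lemma}

\begin{proof}
Lemma \ref{overlap}(a,b) gives $\|q(s)-x_F\mathbf e_\mu\|\le Cd$. For $|S|\le dk$, we bound the four terms of $e_i$ using Lemma \ref{overlap}(a), Lemma \ref{noise}(a) and Eq.~(\ref{rest}):
\[
\sum_{i\in S}|e_i|\le Ck\sqrt L\,\big(d^2+ad+d^{3/2}+\sqrt{d/L}\big)\le Ck\sqrt L\,d^{5/4}.
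\]
The last step uses $d\ge L^{-2/3}$. If (a) failed, some such $S$ would have a sum of at least $\zeta dk\sqrt L/64$. This is impossible for small $\delta$.

Lemma \ref{noise}(a), with both sets in $P_\mu$, gives $\sum_{i\in P_\mu}|(Zs_F)_i|\le CJk$. So only $o(k)$ foreground neurons have $|(Zs_F)_i|>L^{1/4}$. For small $\delta$ we also have $|\beta x_F-b\sqrt L|\le\zeta\sqrt L/8$. Together with (a), this proves (b).

For (c), sum the absolute values of the four terms of $e_i$ over $P_\mu$. The first two give $O(k\eps\sqrt L)=o(k)$. So does the third, by Lemma \ref{noise}(a) with $S\subset P_\mu$ and $|T|\le10\eps k$. The fourth gives at most $CJk$. Adding the bound on $Zs_F$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{retrieval}]
Since $\alpha<\alpha_c$, we have $b^2>2(\sigma^2+\sigma_0^2)$. Choose $\zeta<b/3$, and then $\delta$, so small that Lemmas \ref{inh} and \ref{inputs} apply and
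\begin{equation}
(b-3\zeta)^2>2(\sigma_1^2+\sigma_2^2),\qquad
\sigma_1^2=(m+2\delta)J^2\phi_2,\qquad \sigma_2=\sigma_0+\zeta .
\label{margin}
\end{equation}
Consider the region
\begin{equation}
|x-m|\le2\delta,\qquad x_B\le2\delta,\qquad u_E\le-(b-\zeta)\sqrt L .
\label{region}
\end{equation}
The initial state lies inside it, because $U(0)\le-gD/L\le-L^{3/2}/C$. Stop the dynamics at the first exit from the region, or at $T_{\max}$ if that comes first. We show that all three inequalities still hold with room to spare at the stopping time, so that there is no exit.

\emph{The background stays quiet.} Set aside the at most $dk/8$ exceptions in Lemma \ref{inputs}(a), and the $\lceil\eps k\rceil$ neurons with the largest values of $(Zs_F)_i$. By Lemma \ref{noise}(b), at most $Na^{v^2/(2\sigma_1^2)-o(1)}$ of the remaining neurons have $(Zs_F)_i>v\sqrt L$. In particular, none exceeds $2\sigma_1\sqrt L$.

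Group the remaining background neurons according to the smallest $v\in\{0,\zeta,2\zeta,\dots\}$ for which $(Zs_F)_i\le(v+\zeta)\sqrt L$. There are boundedly many groups, and in group $v$ we have $h_i\le-(b-3\zeta-v)\sqrt L$. By Eq.~(\ref{tail}), that group contributes at most $a^{\kappa(v)-1-o(1)}$ to $R_B$, where
\[
\kappa(v)=\frac{v^2}{2\sigma_1^2}+\frac{([b-3\zeta-v]^+)^2}{2\sigma_2^2}
\ge\frac{(b-3\zeta)^2}{2(\sigma_1^2+\sigma_2^2)}>1 .
\]
Here we used the Cauchy--Schwarz inequality and Eq.~(\ref{margin}). Hence
\begin{equation}
R_B\le d/8+\eps+o(\eps)\le d/2\le\delta .
\label{RB}
\end{equation}
The drift of $x_B$ is thus at most $-4\eps$ whenever $x_B\ge8\eps$. By Eq.~(\ref{compare}),
\begin{equation}
x_B(t)\le\max\{8\eps,\ \delta-3\eps t\}+o(\eps).
\label{xB}
\end{equation}

\emph{Inhibition keeps up.} Equation (\ref{RB}) gives $R+x\le4$. With $\tau_*=c_0/4$, Lemma \ref{inh} shows that $|u_I|\le L^{1/4}+1$. By Eq.~(\ref{U}), then, $u_E=U+o(\sqrt L)$.

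\emph{The foreground neither dies out nor saturates.} Suppose that $U\ge-(b-\zeta/2)\sqrt L$. By Lemma \ref{inputs}(b), all but $\delta k$ foreground neurons have $h_i\ge\zeta\sqrt L/7$. So $R\ge1-\delta-o(1)$, and for small $\delta$ the drift of $x$ is at least $(1-m)/2$.

Suppose instead that $U\le-(b+\zeta)\sqrt L$. The same lemma gives $R_F\le\delta+o(1)$, and with Eq.~(\ref{RB}) the drift of $x$ is at most $-m/2$.

Since $U=-gD(x-m)$, we can apply Eq.~(\ref{compare}) to $-x$ and to $x$. This yields
\begin{equation}
\begin{aligned}
U(t)&\le-(b-\zeta/2)\sqrt L+o(1),\\
x(t)&\le m+\max\Big\{\frac{(b+\zeta)\sqrt L}{gD},\ \delta-\frac{mt}3\Big\}+\frac2{gL}.
\end{aligned}
\label{xU}
\end{equation}
The first line also implies that $x\ge m$.

Equations (\ref{xB}) and (\ref{xU}) strictly improve on Eq.~(\ref{region}), so the state never exits. For $t\ge L$ they give $x_B\le9\eps$, $|U|\le C\sqrt L$ and $|x-m|\le CL^{-2}$, and the theorem follows. In the rate model the martingales vanish, so no upper limit on $t$ is needed.
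\end{proof}

\begin{proof}[Proof of Theorem \ref{irregular}]
Let $\bar f=R_F+o(1)$ be the foreground average of $f_i$. For $t\ge L$, Lemma \ref{inputs}(c) and the Lipschitz condition show that the foreground average of $|f_i-\bar f|$ is at most $C_0J+o(1)$. By Lemma \ref{mart} and Theorem \ref{retrieval}, uniformly in $\theta\le\Theta$,
\[
\int_t^{t+\theta}R_F\,dt'=x_F(t+\theta)-x_F(t)+\int_t^{t+\theta}x_F\,dt'+o(1)=m\theta+o(1).
\]
These two facts give Eq.~(\ref{comp}).

In the rate model, let $\bar s=m+o(1)$ be the foreground average of $s_i$. Then $d(s_i-\bar s)/dt=(f_i-\bar f)-(s_i-\bar s)$. Integrating from time $L$, and averaging the absolute values over the foreground, gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
Let $V_0=\sigma^2$ in the stochastic model and $V_0=m\sigma^2$ in the rate model. By hypothesis, $b^2<2(V_0+\sigma_0^2)$. Choose $V\in(0,V_0)$ and $\zeta>0$ such that $B=b+4\zeta$ satisfies $B^2<2(V+\sigma_0^2)$. Set $v=BV/(V+\sigma_0^2)$, so that $v^2<2V$. Take $n_0$ large and $\delta<m/8$ small, and consider any state with $|x_F-m|\le\delta$ and $x_B\le\delta$.

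Round the entries of $s_F$ down to multiples of $1/n_0$, and call the result $s'$. In the stochastic model $\|s'\|^2/k=x_F$. In the rate model, the Cauchy--Schwarz inequality gives $\|s'\|^2/k\ge(m-\delta-2/n_0)^2-o(1)$. In either case Lemma \ref{noise}(c) applies to $s'$. By Lemma \ref{noise}(b), applied to $n_0(s_F-s')$, the rounding changes $(Zs_F)_i$ by at most $\zeta\sqrt L$ for all but $2\eps k$ neurons. We remove these neurons, the foreground, and the exceptions in Lemma \ref{inputs}(a), which is $O(k)$ neurons in all. There remain at least $Na^{v^2/(2V)+o(1)}$ background neurons with
\[
h_i\ge u_E+(v-2\zeta)\sqrt L .
\]

Suppose that $R_F\ge m/2$. Then Lemma \ref{inputs}(b) forces $u_E\ge-(b+\zeta)\sqrt L$, so these background neurons have $h_i\ge-(B-v-\zeta)\sqrt L$. If $\sigma_0>0$, they have $f_i\ge a^{(B-v)^2/(2\sigma_0^2)+o(1)}$. If $\sigma_0=0$, then $v=B$ and $f_i\to1$. In both cases,
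\[
R_B\ge a^{B^2/[2(V+\sigma_0^2)]-1+o(1)}\to\infty .
\]
Since $R_F\le2$, we conclude that $R_F\le m/2+o(1)R_B$ in every state under consideration.

If the network stayed among these states for $0\le t\le1$, Lemma \ref{mart} would give $\int_0^1R_F\,dt\ge m-3\delta-o(1)$ and $\int_0^1R_B\,dt\le2\delta+o(1)$. This is a contradiction.
\end{proof}

\app{VI}{Stability of the background}

\begin{proof}[Proof of Theorem \ref{background}]
Let $b_0=\sqrt2\,\sigma_0$, so that $F_E(-v\sqrt L)=a^{v^2/b_0^2+o(1)}$ for fixed $v>0$. Choose $\zeta\in(0,b_0/4)$ with $(1-4\zeta/b_0)^2>1-\gamma/2$. As in the proof of Theorem \ref{retrieval}, we stop the dynamics at the first exit from a region that contains the initial state. This time the region is
\begin{equation}
|x-m|\le2\delta,\qquad \|q\|\le2\delta,\qquad u_E\le-(b_0-3\zeta)\sqrt L .
\label{region0}
\end{equation}

\emph{Most neurons receive similar input.} Because $\alpha\ge\alpha_c/2$ and $J\le1$, we have $b^2\le4(\sigma_0^2+m\phi_2)$. So $\beta\le C\sqrt L$, with $C$ independent of $J$, $\alpha$ and $\delta$. Let $S\subset E$ be any set of size $\lceil Jk\rceil$. Equation (\ref{input}), Lemma \ref{overlap}(a), Lemma \ref{noise}(a) and Eq.~(\ref{rest}) give
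\[
\frac1{|S|}\sum_{i\in S}|h_i-u_E|\le C(\delta+\sqrt J)\sqrt L\le\zeta\sqrt L
\]
for small $\delta$. Hence all but $Jk$ excitatory neurons have $|h_i-u_E|\le\zeta\sqrt L$. Call these neurons typical. In the region (\ref{region0}) they have $f_i\le a^{1-\gamma/2}$. Therefore $R\le a^{-\gamma/2}+1$, and $\tau_I(R+x)\to0$. Lemma \ref{inh} applies, and $u_E=U+o(\sqrt L)$.

\emph{The mean activity stays balanced.} If $U\ge-(b_0-2\zeta)\sqrt L$, the typical neurons have $h_i\ge-(b_0-\zeta/2)\sqrt L$, and $R\to\infty$. If $U\le-2b_0\sqrt L$, they contribute $o(1)$ to $R$, so that $R\le J+o(1)$ and the drift of $x$ is at most $-m/2$. By Eq.~(\ref{compare}),
\[
U\le-(b_0-2\zeta)\sqrt L+o(1),\qquad m\le x\le m+\delta+o(1),
\]
and $|U|=O(\sqrt L)$ for $t\ge L$.

\emph{No overlap grows.} Split the vector $f$ into its typical and atypical parts. Applying Lemma \ref{overlap}(c) to the first and Lemma \ref{overlap}(a) to the second gives
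\[
\|q(f)\|\le2R/L+8J+o(1).
\]
The drift of $\|q\|^2$ is at most $2\langle q,q(f)-q\rangle+Nn/k^2$, and $Nn/k^2=O(a^2)$. To cancel the term in $R$, set $X=\|q\|^2-8\delta x/L$. The drift of $X$ is at most
\[
-2\|q\|^2+32\delta J+o(1).
\]
If $\delta\le1/32$, this is at most $-\delta^2+o(1)$ whenever $X\ge\delta^2$. Using Lemma \ref{mart} with $\eta=\eta'=\delta^2/2$, Eq.~(\ref{compare}) gives $\|q\|^2\le2\delta^2+o(1)$.

All three inequalities in Eq.~(\ref{region0}) thus hold strictly at the stopping time. So there is no exit before $T_{\max}$, and the estimates above are the claims of the theorem.
\end{proof}

\end{document}
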